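\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ldd}{\lambda\texttt{DD}}
\newcommand{\nucx}{\texttt{NUCX}}
\newcommand{\zero}{\mathit{0}}
\newcommand{\un}{\mathit{1}}
\newcommand{\uu}{\mathsf{u}}
\newcommand{\xx}{\mathsf{x}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\rr}{\mathsf{r}}
\newcommand{\ind}[1]{\chi_{#1}}

\begin{document}

\title{A Gap Theorem for Ordered Functional Decision Diagrams\\ with Local Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
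The ordered $\ldd$ models of Thibault and Ghorbal label edges with words over a finite alphabet of operators, and save at most a factor of nodes that is linear in the number of variables $n$.
We ask which factors other alphabets can achieve.
We consider all finite \emph{local} alphabets, in which each letter is defined by one rule for the Shannon operator, the same at every arity, and arity-preserving letters are invertible.
For such an alphabet, the best factor of nodes saved over ROBDDs is either $O(n)$ or $\Omega(\sqrt{2^n/n})$, and both bounds are attained.
The first case occurs exactly when the arity-preserving letters generate a finite group.
In the second case the gain remains exponential when labels are counted as straight-line programs and the ROBDD may use any variable order.
Above the gap, every rational number in $[1/2,1]$ is the exponent of the gain of some local alphabet.
\end{abstract}

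\section*{Introduction}

Many variants of Reduced Ordered Binary Decision Diagrams (ROBDDs)~\cite{Bryant} save nodes by writing operators on edges.
Thibault and Ghorbal~\cite{TG} organize a large class of them in a framework called $\ldd$, where a model is a finite alphabet of operators.
Their richest alphabet, which we denote by $\nucx$, contains negation and six letters for useless, canalizing and xor variables.
Its gain is still at most linear in the number of variables.
They leave other arity-preserving operators for later work, and suggest that new letters could compress better.

It is known that particular operators save exponentially many nodes, for instance the negation of arbitrary sets of inputs~\cite{LIMDD,GLIMDD,XBDD}.
The $\ldd$ point of view raises a different question.
If a model is a finite list of letters and rules, one can quantify over all models: \emph{which compression factors are possible at all?}
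Is there an alphabet whose gain is $n^2$, or $n^{\log n}$, or $2^{n/10}$?

We study this question for \emph{local} alphabets (Definition~\ref{def:local}).
Their arity-preserving letters are invertible and distribute over the Shannon operator, as negation does, by a rule that does not depend on the arity.
For these alphabets none of the three rates above occurs.
Our contributions are the following.
(I) A gap theorem (Section~\ref{sec:gap}): the factor of nodes saved is $O(n)$ if the arity-preserving letters generate a finite group, and $\Omega(\sqrt{2^n/n})$ otherwise. Neither bound can be improved.
(II) Stronger separations for every local alphabet with an infinite group (Section~\ref{sec:orders}): some graphs of polynomial size, with labels stored as straight-line programs, need ROBDDs of size $\Omega(\sqrt{2^n/n})$ in every variable order.
If the arity-preserving letters other than negation fix the constant functions, there is also an exponential separation from DNNF circuits.
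(III) The rates above the gap (Section~\ref{sec:exp}): under this last condition and a self-replication condition, we compute the gain up to polynomial factors from the orders of the finite quotients of the group.
We deduce that the gain can be $2^{(\theta+o(1))n}$ for every rational $\theta\in[1/2,1]$.

\begin{remark}
The results concern the size of diagrams, on the functions most favorable to the model. We make no claim on the cost of computing normal forms or logical connectives.
\end{remark}

\section{Preliminaries}

Let $\B=\{0,1\}$ and let $\F_n$ be the set of Boolean functions of arity $n$.
We write inputs as words, with positions counted from $1$.
The constant functions of any arity are $\zero$ and $\un$, and $\ind{A}$ is the characteristic function of $A\subseteq\B^n$.
For $f\in\F_n$ and $v\in\B^k$, the function $f|_v:w\mapsto f(vw)$ is a \emph{subfunction at level $k$}.
The Shannon operator is defined by $(f_0\star f_1)|_b=f_b$ for $b\in\B$.

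Let $W_k(f)$ be the number of distinct subfunctions at level $k$.
Let $R(f)$ be the number of nodes, terminals included, of the ROBDD of $f$ in the given order. Then
\begin{equation}\label{eq:width}
\max_k W_k(f)\le R(f)\le\sum_{k=0}^n W_k(f).
\end{equation}
We bound $W_k$ from below by counting collisions.
If a list of $M$ objects has at most $C$ ordered pairs of equal entries, the $M$ trivial pairs included, then it has at least $M^2/C$ distinct entries, by the Cauchy--Schwarz inequality.

A \emph{tree map} is a permutation $\tau$ of $\B^*$ that preserves lengths and prefixes.
Its \emph{section} at $v$ is the tree map $\tau_v$ such that $\tau(vw)=\tau(v)\tau_v(w)$.
By induction on $n$, the order of $\tau$ on $\B^n$ divides $2^n$.
Logarithms are binary, and implied constants may depend on the alphabet.

\section{Local Alphabets}

\subsection{Syntax and Semantics}

\begin{definition}[Local alphabet]\label{def:local}
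A \emph{local alphabet} $\Delta$ is a finite set of letters of two kinds.
\begin{itemize}
\item An \emph{arity-preserving} letter $a$ acts on $\F_0$ as the identity or as negation. At positive arities it acts by one rule of the form
\[
a(f_0\star f_1)=(w_0f_0)\star(w_1f_1)\qquad\text{or}\qquad a(f_0\star f_1)=(w_1f_1)\star(w_0f_0).
\]
\item An \emph{elementary} letter $\ell$ acts by one rule of the form
\[
\ell f=(w_0f)\star(w_1f),\qquad \ell f=c\star(w_1f)\qquad\text{or}\qquad \ell f=(w_0f)\star c.
\]
\end{itemize}
Here $c\in\{\zero,\un\}$, and $w_0,w_1$ are possibly empty words over the arity-preserving letters of $\Delta$. In a word, the rightmost letter is applied first.
\end{definition}

The rules may be mutually recursive. By induction on $n$, each arity-preserving letter is a well-defined permutation of $\F_n$.

The alphabet $\nucx$ is local.
It consists of negation, with rule $\bullet(f_0\star f_1)=(\bullet f_0)\star(\bullet f_1)$, the letters $\uu f=f\star f$ and $\xx f=f\star(\bullet f)$, and the four letters $\cc_{0c}f=c\star f$ and $\cc_{1c}f=f\star c$.
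Input inverters~\cite{Minato} and dual edges~\cite{Dual} also fit the definition.

As in~\cite{TG}, a \emph{graph} over $\Delta$ is a directed acyclic graph with a root edge, terminals denoting the two functions in $\F_0$, and binary \emph{diamond} nodes denoting $\star$.
Each edge carries a word over $\Delta$, which is applied to the function of its target.
The two edges leaving a diamond must denote functions of equal arity.

\begin{definition}[Compression factor]
Let $N_\Delta(f)$ be the least number of diamonds in a graph over $\Delta$ denoting $f$. The \emph{compression factor} of $\Delta$ is
\[
\Gamma_\Delta(n)=\max_{f\in\F_n}\frac{R(f)}{N_\Delta(f)+1}.
\]
\end{definition}

This measure ignores labels, so we account for them separately.
A \emph{straight-line program} is a sequence of words, each of which is a letter or the concatenation of two earlier words.
The \emph{label size} of a graph is the least length of such a sequence that contains all its nonempty labels.

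\begin{example}[Running Examples]\label{ex:run}
The letters below act as the identity on $\F_0$. The \emph{increment}
\[
\ii(f_0\star f_1)=(\ii f_1)\star f_0
\]
maps $\ind{A}$ to $\ind{A+1}$, where inputs are integers modulo $2^n$, least significant bit first.
The \emph{Gray letters} are
\[
\rr(f_0\star f_1)=(\rr f_0)\star(\rr' f_1),\qquad \rr'(f_0\star f_1)=(\rr' f_1)\star(\rr f_0).
\]
If inputs are read as polynomials in $\mathbb{F}_2[X]/(X^n)$, then $\rr$ multiplies every satisfying assignment by $1+X$.
When $m$ is a power of two, $(1+X)^m=1+X^m$.
The word $\rr^m\uu^m\cc_{1\zero}^m$ applied to $\un$ therefore denotes the characteristic function of $\{yy:y\in\B^m\}$.
This graph has no diamond, whereas $W_m=2^m$.
\end{example}

\subsection{The Group of an Alphabet}

Let $G$ be the group of permutations of $\bigcup_n\F_n$ generated by the arity-preserving letters. We call it the \emph{group of $\Delta$}.

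\begin{lemma}\label{lem:sections}
For each $g\in G$ there are a unique tree map $\bar g$ and unique elements $g_v\in G$, $v\in\B^*$, such that
\begin{equation}\label{eq:section}
(gf)|_{\bar g(v)}=g_v(f|_v)
\end{equation}
for all $f$ of arity at least $|v|$.
The map $g\mapsto\bar g$ is a homomorphism, the section of $\bar g$ at $v$ is $\overline{g_v}$, and
\begin{equation}\label{eq:affine}
g\,\ind{A}=g\zero\oplus\ind{\bar g(A)}.
\end{equation}
\end{lemma}
\begin{proof}
For a letter and $|v|=1$, equation~\eqref{eq:section} is the rule of the letter.
The existence of such a rule passes to products and inverses, so every $g\in G$ has one.
Iterating the rules gives~\eqref{eq:section} for all $v$, together with the statement on sections.
Now let $|v|$ be the arity of $f$.
Since $g_v$ acts on $\F_0$ by adding a constant, $(gf)(\bar g(v))\oplus f(v)$ does not depend on $f$. This is~\eqref{eq:affine}.
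That equation determines $\bar g$ and shows that $g\mapsto \bar g$ is a homomorphism. Then~\eqref{eq:section} determines $g_v$.
\end{proof}

\begin{lemma}\label{lem:cut}
If a graph with $N$ diamonds denotes $f$, then the subfunctions of $f$ at any one level lie in at most $2N+3$ orbits of $G$.
\end{lemma}
\begin{proof}
A \emph{tail} of an edge is a function obtained by applying a suffix of its label to the function of its target.
Let $\mathcal{U}$ be the union of the orbits of all tails and all constant functions.
Up to leading arity-preserving letters, a tail of positive arity is either an elementary letter applied to a tail, or the function of a diamond.
In both cases its subfunctions at level $1$ are in $\mathcal U$.
By~\eqref{eq:section}, $\mathcal{U}$ is thus closed under taking subfunctions, and it contains $f$.
Two tails of the same edge and the same arity lie in one orbit. There are $2N+1$ edges and two constants.
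\end{proof}

\begin{remark}
Fixing a representative of each orbit, and using the first suitable word as each label, gives a canonical graph with one diamond per orbit of subfunctions of positive arity.
By Lemma~\ref{lem:cut} it has at most $n(2N_\Delta(f)+3)$ diamonds. Requiring canonicity therefore does not change the exponents found below.
\end{remark}

The group $\bar G=\{\bar g:g\in G\}$ is closed under sections. Such groups are called \emph{self-similar}.
The second half of the next proof is a known fact about self-similar groups on the binary tree~\cite{Bondarenko}.

\begin{lemma}\label{lem:trans}
If $G$ is infinite, then $\bar G$ is transitive on $\B^n$ for every $n$.
\end{lemma}
\begin{proof}
By~\eqref{eq:affine}, an element $g$ with trivial $\bar g$ acts by $f\mapsto f\oplus g\zero$.
The kernel of $g\mapsto\bar g$ is thus abelian of exponent at most $2$.
If $\bar G$ were finite, this kernel would have finite index in a finitely generated group. It would be finitely generated, hence finite, and $G$ would be finite.
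So $\bar G$ is infinite.

Let $K_n\le\bar G$ be the pointwise stabilizer of $\B^n$, and suppose that $K_n=K_{n+1}$.
The two first-level sections of any $\tau\in K_{n+1}$ lie in $K_n=K_{n+1}$, so $\tau\in K_{n+2}$.
By induction $K_n$ is trivial, and $\bar G$ is finite, a contradiction.
Hence, for every $n$, some element of $\bar G$ exchanges $v0$ and $v1$ for some $v\in\B^n$.
Transitivity on $\B^n$ therefore implies transitivity on $\B^{n+1}$.
\end{proof}

\section{Random Towers}

Throughout this section, $\Delta$ is a local alphabet with an infinite group.

\subsection{Short Uniform Labels}

We need random labels that send each input to a uniformly distributed input.
The group induced on $\B^n$ may have $2^{\Omega(2^n)}$ elements, in which case most of them have no short description. We use a small subset instead.

\begin{lemma}\label{lem:ladder}
For each $n$ there are words $z_1,\dots,z_n$ over the arity-preserving letters other than $\bullet$, computed together by a straight-line program of length $O(n^2)$, with the following property.
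If $g=z_n^{e_n}\cdots z_1^{e_1}$ with $e$ uniform in $\B^n$, then $\bar g(p)$ is uniform in $\B^r$ for every $r\le n$ and every $p\in\B^r$.
\end{lemma}
\begin{proof}
Let $H$ be the permutation group that $\bar G$ induces on $\B^n$.
Since $\bar\bullet$ is trivial, $H$ is generated by the set $S$ of images of the other arity-preserving letters.
A \emph{double cover} is a two-to-one equivariant map $\Omega'\to\Omega$ between transitive $H$-sets.
An element \emph{flips} it if it exchanges the two points of every fiber.
Such an element acts trivially on $\Omega$, and acts on $\Omega'$ as an involution commuting with $H$.
A \emph{ladder} on $\Omega$ is a chain of double covers $\Omega=\Omega_j\to\dots\to\Omega_0$, where $\Omega_0$ is a point, together with elements $z_i\in H$ flipping $\Omega_i\to\Omega_{i-1}$.

We claim the following. If $\Omega$ has a ladder with elements $z_1,\dots,z_j$ and $\Omega'\to\Omega$ is a double cover, then $\Omega'$ has a ladder whose elements are, in some order, $z_1,\dots,z_j$ and one new element. The new element is obtained from $S$ and the $z_i$ by $O(j+1)$ products and inversions.

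The proof is by induction on $j$.
For $j=0$, some element of $S$ exchanges the two points of $\Omega'$.
For $j\ge1$, consider $z_j^2$ and the commutators $[z_j,s]$ with $s\in S$. They all act trivially on $\Omega$.

\textbf{Case 1.} One of them, $\rho$, acts nontrivially on $\Omega'$.
Let $D\subseteq\Omega$ be the nonempty set of points whose fiber is moved by $\rho$.
Replacing $\rho$ by $\rho z\rho z^{-1}$ keeps its action on $\Omega$ trivial, and replaces $D$ by the symmetric difference $D\triangle zD$.
For $i=j,\dots,1$ in turn, make this replacement with $z=z_i$ if $z_iD\ne D$.
If $D$ is the preimage of a nonempty subset of $\Omega_i$ before step $i$, it is the preimage of a nonempty subset of $\Omega_{i-1}$ afterwards.
At the end $D=\Omega$, so $\rho$ flips $\Omega'\to\Omega$ and extends the ladder.

\textbf{Case 2.} They all act trivially on $\Omega'$.
Then $z_j$ acts on $\Omega'$ as an involution that has no fixed point and commutes with $H$.
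Its orbits form a transitive $H$-set $\Omega''$, and $z_j$ flips $\Omega'\to\Omega''$.
The four-to-one map $\Omega'\to\Omega_{j-1}$ is constant on these orbits, so it induces a double cover $\Omega''\to\Omega_{j-1}$.
Apply the induction hypothesis to this cover and append $z_j$. This proves the claim.

Applying the claim to the prefix maps $\B^{j+1}\to\B^j$ for $j<n$ yields a ladder on $\B^n$ after $O(n^2)$ operations.
To remove inversions, we maintain a word for the inverse of each computed element.
For a letter $a$ this word is $a^{2^n-1}$, which costs $O(n)$ concatenations.

Finally, let $p\in\B^n$, and let $e\neq e'$ first differ at index $i$.
On $\Omega_i$ the elements $z_{i+1},\dots,z_n$ act trivially and $z_i$ has no fixed point, so $e$ and $e'$ give different images of $p$.
Thus $e\mapsto\bar g(p)$ is a bijection of $\B^n$. The case $r<n$ follows by taking prefixes.
\end{proof}

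We call the random word $g$ a \emph{uniform label}. Each sample adds $O(n)$ to the label size.

\subsection{Stacking the Labels}

Given words $g_1,\dots,g_k$ over the arity-preserving letters and $h\in\F_r$, define the \emph{tower} $T(h)\in\F_{k+r}$ by
\[
h_k=h,\qquad h_{i-1}=h_i\star(g_ih_i),\qquad T(h)=h_0.
\]
It needs only $k$ more diamonds than $h$.
For a path $\alpha\in\B^k$, we define $y_\alpha\in\B^k$ and $\gamma_\alpha\in G$ as follows.
Start with $y$ empty and $\gamma$ the identity, and for $i=k,\dots,1$ update
\begin{equation}\label{eq:path}
(y,\gamma)\ \longleftarrow\
\begin{cases}
(0y,\ \gamma)&\text{if }\alpha_i=0,\\
(1\,\bar g_i(y),\ (g_i)_y\,\gamma)&\text{if }\alpha_i=1.
\end{cases}
\end{equation}
The final pair $(y_\alpha,\gamma_\alpha)$ does not depend on $h$. For $p\in\B^r$, put $P_\alpha(p)=y_\alpha\,\bar\gamma_\alpha(p)$.

\begin{lemma}\label{lem:tower}
The map $\alpha\mapsto y_\alpha$ is a bijection, and $T(h)|_{y_\alpha}=\gamma_\alpha h$.
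Suppose moreover that $k+r\le n$ and that the $g_i$ are independent uniform labels.
Let $\alpha,\alpha'$ first differ at position $i$, with $\alpha_i=0$, and let $p,p'\in\B^r$.
Conditionally on all labels other than $g_i$, the pair $(y_\alpha,\gamma_\alpha)$ is fixed, and $P_{\alpha'}(p')$ is uniform among the words of $\B^{k+r}$ that first differ from $P_\alpha(p)$ at position $i$.
\end{lemma}
\begin{proof}
By~\eqref{eq:section}, after step $i$ of~\eqref{eq:path} we have $h_{i-1}|_y=\gamma h$.
That step changes the word $q=y\bar\gamma(p)$ into $0q$ or into $1\bar g_i(q)$.

For $\alpha$ and $\alpha'$ as in the statement, the steps $i-1,\dots,1$ are the same.
Their composition has the form $q\mapsto u\,\tau(q)$, where $u\in\B^{i-1}$ and the tree map $\tau$ depend only on $g_1,\dots,g_{i-1}$. Hence
\[
P_\alpha(p)=u\,\tau(0q),\qquad P_{\alpha'}(p')=u\,\tau(1\,\bar g_i(q')),
\]
where $q,q'$ depend only on $g_{i+1},\dots,g_k$.
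For any labels, these words first differ at position $i$, so $y_\alpha\ne y_{\alpha'}$.
The path $\alpha$ does not use $g_i$, and $\bar g_i(q')$ is uniform by Lemma~\ref{lem:ladder}.
\end{proof}

\section{The Gap}\label{sec:gap}

\begin{theorem}[Gap]\label{thm:gap}
Let $\Delta$ be a local alphabet with group $G$.
\begin{enumerate}
\item If $G$ is finite, then $\Gamma_\Delta(n)\le3|G|(n+1)$.
\item If $G$ is infinite, then for all large $n$ there is a graph of arity $n$, with $O(n)$ diamonds and label size $O(n^2)$, whose function $f$ satisfies $R(f)\ge\sqrt{n2^n}/154$.
In particular $\Gamma_\Delta(n)=\Omega(\sqrt{2^n/n})$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first item follows from Lemma~\ref{lem:cut} and~\eqref{eq:width}.

For the second, choose $t\in\{\lfloor\log n\rfloor-1,\lfloor\log n\rfloor\}$ such that $n=2m+t$ for an integer $m$. Put $L=2^t$, so that $n/4<L\le n$.
Draw $p\in\B^{m-1}$ and, for each $j\in\B^t$, a word $u_j\in\B^t$, all uniformly and independently.
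Define $h\in\F_{t+m}$ by
\[
h|_j=\ind{A_j},\qquad A_j=\{0p,\ 1u_j0^{m-1-t}\}.
\]
At levels up to $t$, the function $h$ has fewer than $2L$ subfunctions.
At deeper levels, a subfunction is $\zero$ or has a single satisfying assignment. That assignment is a suffix of $p$ or of some $u_j0^{m-1-t}$.
So $h$ has $O(n)$ subfunctions in total, and a graph with $O(n)$ diamonds and empty labels.

Let $f=T(h)$ for $m$ independent uniform labels, drawn independently of $h$. Its graph has the stated size.
For $\alpha\in\B^m$ and $j\in\B^t$, put $\delta=(\gamma_\alpha)_j$.
By Lemmas~\ref{lem:sections} and~\ref{lem:tower}, $f$ has at level $m+t$ the subfunction
\[
s(\alpha,j)=\delta\zero\oplus\ind{\bar\delta(A_j)}.
\]

We bound the probability that $s(\alpha,j)=s(\alpha',j')$.
Write $\delta'=(\gamma_{\alpha'})_{j'}$.
Let $D$ be the set of satisfying assignments of $\delta\zero\oplus\delta'\zero$ if there are at most four, and let $D$ be empty otherwise. The set $D$ depends only on the labels.
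A collision forces $\bar\delta(A_j)\triangle\bar\delta'(A_{j'})=D$, and hence both events
\[
E_1:\ \bar\delta(0p)\in D\cup\bar\delta'(A_{j'}),
\qquad
E_2:\ \bar\delta(1u_j0^{m-1-t})\in D\cup\bar\delta'(A_{j'}).
\]
Suppose $\alpha\ne\alpha'$. By symmetry we may assume $\alpha_i=0$ at the first difference.
Since $p$ is independent of the labels, $\bar\delta(0p)\in D$ has probability at most $4/2^{m-1}$.
Given everything but $g_i$, the point $\bar\delta(0p)$ is fixed. For each $a\in A_{j'}$, the point $\bar\delta'(a)$ consists of the last $m$ bits of $P_{\alpha'}(j'a)$, so it is uniform by Lemma~\ref{lem:tower}.
Thus $\Pr[E_1]\le10/2^m$.

Suppose $j\ne j'$. The labels, $p$ and $u_{j'}$ determine both $E_1$ and the set $D\cup\bar\delta'(A_{j'})$, which has at most six elements.
Conditionally on them, $u_j$ is uniform, so $E_2$ has probability at most $6/L$.

We now sum over the four cases, according to whether $\alpha=\alpha'$ and whether $j=j'$. The expected number of ordered colliding pairs is at most
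\[
2^mL+2^mL^2\cdot\frac6L+4^mL\cdot\frac{10}{2^m}+4^mL^2\cdot\frac{60}{2^mL}=77\cdot2^mL .
\]
For some outcome, therefore, $W_{m+t}(f)\ge2^mL/77=\sqrt{L2^n}/77$.
\end{proof}

\begin{proposition}[Both bounds are attained]\label{prop:tight}
We have $\Gamma_{\nucx}(n)=\Theta(n)$ and $\Gamma_{\nucx\cup\{\ii\}}(n)=\Theta(\sqrt{2^n/n})$.
\end{proposition}
\begin{proof}
The group of $\nucx$ has order $2$. The conjunction of $n$ variables is $\cc_{0\zero}^n\un$, and its ROBDD has $n+2$ nodes.

The letter $\ii$ has infinite order, so only the upper bound remains.
Let a graph with $N$ diamonds denote $f$.
Orbits in $\F_r$ have at most $2^{r+1}$ elements, so Lemma~\ref{lem:cut} gives
\[
R(f)\le\sum_k\min\bigl(2^k,\ (2N+3)2^{n-k+1}\bigr)=O\bigl(\sqrt{(N+1)2^n}\bigr).
\]
This suffices when $N\ge n/8$.

For smaller $N$, observe that $\ii^2(f_0\star f_1)=(\ii f_0)\star(\ii f_1)$, and that $\ii$ fixes the constants and commutes with $\bullet$.
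Hence $\ell\ii=\ii^2\ell$ for the six elementary letters. Every label can thus be rewritten as $\ii^cw$ with $w$ over $\nucx$.
Let $\omega(f)$ be the largest number of nonconstant subfunctions at one level, counted up to negation.
Then $\omega(wf)\le\max(1,\omega(f))$ and $\omega(f_0\star f_1)\le\max(1,\omega(f_0)+\omega(f_1))$.
Also $\omega(\ii^cf)\le2\omega(f)$, because for $0\le v<2^k$ the element $(\ii^c)_v=\ii^{\lfloor(v+c)/2^k\rfloor}$ takes at most two values.
Induction on the depth of the graph gives $\omega(f)\le2\cdot4^N$.
So $R(f)\le(n+1)(4^{N+1}+2)$, which is $O(n2^{n/4})$ when $N<n/8$.
\end{proof}

\begin{remark}\label{rem:words}
The polynomial label size in Theorem~\ref{thm:gap} relies on sharing subwords.
If a graph over $\nucx\cup\{\ii\}$ has $\lambda$ letters when written out in full, then every nonconstant subfunction is, up to negation, $\ii^c$ applied to a tail with $0\le c\le\lambda$.
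Its ROBDD then has size polynomial in $n$, $N$ and $\lambda$.
For other alphabets, such as the Gray letters, written-out words already give an exponential gain.
\end{remark}

Thibault and Ghorbal normalize labels by means of quasi-commutation.
Call $\Delta$ \emph{stable} if, for every arity-preserving letter $a$ and every elementary letter $\ell$, some elementary letter $\ell_a\in\Delta$ satisfies $\ell a=a\ell_a$.
In the presence of $\uu$, this requirement keeps a model on the linear side of the gap.

\begin{corollary}
If a local alphabet $\Delta$ is stable and contains $\uu$, then $|G|\le4|\Delta|$, and so $\Gamma_\Delta(n)=O(n)$.
\end{corollary}
\begin{proof}
By stability, $G$ acts by conjugation on the finite set of operators denoted by elementary letters.
If $g$ fixes $\uu$, then $g(f\star f)=(gf)\star(gf)$ for all $f$, so $g_0=g_1=g$ in~\eqref{eq:section}.
Such a $g$ is determined by its action on $\F_0$ and by the action of $\bar g$ on $\B$.
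The stabilizer of $\uu$ thus has at most four elements, and its index is at most $|\Delta|$.
\end{proof}

\section{Other Variable Orders and DNNF}\label{sec:orders}

The function in Example~\ref{ex:run} has a small ROBDD once its variables are interleaved.
In general, reordering does not lower the exponent $1/2$.

\begin{theorem}\label{thm:orders}
Let $\Delta$ be a local alphabet with an infinite group.
For all large $n$ there is a graph of arity $n$, with $O(n^2)$ diamonds and label size $O(n^3)$, whose function has ROBDD size $\Omega(\sqrt{2^n/n})$ in every variable order.
\end{theorem}
\begin{proof}
Write $n=2m+t$ with $2n+2\le2^t=O(n)$.
Take a tower with $m$ independent uniform labels, and let $A=\{P_\alpha(0^m):\alpha\in\B^m\}\subseteq\B^{2m}$.
By Lemma~\ref{lem:tower} and~\eqref{eq:affine}, we have $|A|=2^m$ and
\begin{equation}\label{eq:pair}
T(\ind{\{0^m\}})\oplus T(\zero)=\ind{A}.
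\end{equation}

Fix a set $X$ of $m$ of the $2m$ positions.
There are $2^{i-1}4^{m-i}$ unordered pairs of paths that first differ at $i$.
If $i\in X$, the two corresponding points of $A$ disagree on $X$.
If $i$ is the $r$-th smallest position outside $X$, then $X$ has $m-i+r$ positions after $i$, and the points agree on $X$ with probability $2^{-(m-i+r)}$.
The expected number of pairs that agree on $X$ is thus at most $\sum_{r\ge1}2^{m-1-r}=2^{m-1}$. The same holds for the complement of $X$.
With probability at least $1/2$, the two numbers add up to at most $2^{m+1}$. We then call the tower \emph{good} for $X$.

Suppose that it is good. View $\ind{A}$ as a matrix over $\mathbb{F}_2$, with rows indexed by the assignments to $X$ and columns by the assignments to the other positions.
A row or column with $d\ge9$ ones contributes $\binom d2\ge4d$ pairs.
Deleting all such rows and columns leaves at least $2^{m-1}$ ones, with at most eight in each row and column.
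At least $2^{m-4}$ nonzero columns remain, and each of them meets some row of a row basis. The rank is therefore at least $2^{m-7}$.
By~\eqref{eq:pair}, one of $T(\ind{\{0^m\}})$ and $T(\zero)$ has rank at least $2^{m-8}$.
Any ROBDD for it that reads $X$ first has at least that many nodes.

Now take $2^{t-1}\ge2m+1$ independent towers.
There are at most $2^{2m}$ sets $X$, so with positive probability every $X$ has a good tower.
Place the $2^t$ resulting functions at the leaves of a complete tree of diamonds of depth $t$. This graph has the stated size.
Given a variable order, let $X$ consist of the first $m$ of the $2m$ tower variables in that order.
Fixing the $t$ tree variables selects a function that needs $2^{m-8}=\Omega(\sqrt{2^n/n})$ nodes, and fixing variables never enlarges an ROBDD.
\end{proof}

Call $\Delta$ \emph{plain} if each arity-preserving letter other than $\bullet$ fixes $\zero$ at every arity.
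By~\eqref{eq:section} and~\eqref{eq:affine}, a word $g$ over these letters satisfies $g\ind{A}=\ind{\bar g(A)}$, and so do all the elements $g_v$.

For plain alphabets we can compare with decomposable negation normal form (DNNF) circuits, which simulate ordered and free BDDs with linear overhead.
We use the following theorem of Bova, Capelli, Mengel and Slivovsky~\cite{BCMS}.
If $f\in\F_n$ has a DNNF of size $s$, with gates of fan-in at most two, then $f^{-1}(1)$ is a union of at most $s$ balanced rectangles.
A balanced rectangle is a product $R_1\times R_2$ with respect to a partition of the variables into two parts of size at least $n/3$. The partition may depend on the rectangle.

\begin{theorem}\label{thm:dnnf}
Let $\Delta$ be a plain local alphabet with an infinite group.
For all large $n$ there is a graph of arity $n$, with $O(n)$ diamonds and label size $O(n^2)$, whose function has DNNF size $2^{\Omega(n)}$.
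\end{theorem}
\begin{proof}
Let $k=\lfloor n/100\rfloor$ and $m=n-k$.
A tower with $k$ independent uniform labels gives $T(\ind{\{0^m\}})=\ind{A}$, where $A=\{P_\alpha(0^m):\alpha\in\B^k\}$.
By Lemma~\ref{lem:tower}, the Hamming distance between the last $m$ bits of two of these points is binomial with parameters $m$ and $1/2$.
By Hoeffding's inequality, it is below $0.4n$ with probability at most $e^{-0.018n}$.
There are at most $4^k\le e^{0.014n}$ pairs, so for some outcome $A$ has minimum distance at least $0.4n$.

Suppose that $M$ points of $A$ agree on at least $n/3$ positions.
Summing their pairwise distances position by position gives $0.4n\binom M2\le\frac{2n}3\cdot\frac{M^2}4$, that is, $M\le6$.
A balanced rectangle inside $A$ thus has at most $36$ points, and covering $A$ takes at least $2^k/36$ of them.
\end{proof}

\section{Compression Exponents}\label{sec:exp}

The \emph{exponent} of $\Delta$ is the limit of $\frac1n\log\Gamma_\Delta(n)$, when it exists.
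By Theorem~\ref{thm:gap} it lies in $\{0\}\cup[1/2,1]$.
We now compute it for a standard class of self-similar groups.

Call $\Delta$ \emph{self-replicating} if for each $\tau\in\bar G$ some $\sigma\in\bar G$ satisfies $\sigma(0w)=0\tau(w)$ for all $w$. It is enough to check this on generators.
Let $\bar G_m$ be the permutation group induced on $\B^m$, and put
\[
\Lambda(n)=\max_{0\le m<n}\min\bigl(2^{n-m},\ |\bar G_m|\bigr).
\]

\begin{theorem}\label{thm:rate}
Let $\Delta$ be a plain, self-replicating local alphabet with an infinite group.
Then some graph of arity $n$ with $O(n)$ diamonds denotes a function $f$ with $R(f)\ge\Lambda(n)/4$, and
\[
\Omega(\Lambda(n)/n)\le\Gamma_\Delta(n)\le O(n\Lambda(n)).
\]
In particular, if $\frac1m\log|\bar G_m|$ tends to a finite limit $d$, the exponent is $d/(d+1)$.
\end{theorem}
\begin{proof}
By~\eqref{eq:affine}, $\bullet$ commutes with every element of $G$.
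Each $g\in G$ therefore maps $\ind{A}$ to $\ind{\bar g(A)}$ or to its negation, and orbits in $\F_m$ have at most $2|\bar G_m|$ elements.
By Lemma~\ref{lem:cut}, a graph with $N$ diamonds has $W_{n-m}\le\min(2^{n-m},\,2(2N+3)|\bar G_m|)$. This gives the upper bound.

For the lower bound, let $m$ attain the maximum in $\Lambda(n)$.
Color each word by its number of ones modulo $3$.
A tree map that preserves the colors on $\B^m$ is the identity on $\B^m$.
Indeed, if $w$ has color $c$, then $w0$ and $w1$ have colors $c$ and $c+1$, and the set $\{c,c+1\}$ determines $c$.
So the map preserves the last bit, as well as the colors on $\B^{m-1}$, and we conclude by induction.
Define $h\in\F_{m+1}$ by letting $h|_x$ be $\zero\star\zero$, $\zero\star\un$ or $\un\star\un$ when $x\in\B^m$ has color $0$, $1$ or $2$ respectively.
Then $h$ has at most three subfunctions per level. Any tree map that preserves $h^{-1}(1)$ preserves the colors on $\B^m$, so it is the identity there.

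For any word $v$, the map $\sigma\mapsto\sigma_v$ is a homomorphism from the stabilizer of $v$ in $\bar G$ onto $\bar G$.
For $v=0\cdots0$ this follows by iterating self-replication. For other $v$ it follows by conjugation, using Lemma~\ref{lem:trans}.
The elements with a given value of $\sigma(v)$ form a coset of that stabilizer.
Hence, if $\sigma$ is uniform in $\bar G_n$ and $|v|+m\le n$, then conditionally on $\sigma(v)$ the section $\sigma_v$ induces a uniform element of $\bar G_m$.

Let $k=n-m-1$ and $f=T(h)$, where $g_1,\dots,g_k$ are independent words without $\bullet$ that induce uniform elements of $\bar G_n$.
Let $\alpha,\alpha'$ first differ at $i$, with $\alpha_i=0$, and condition on the labels other than $g_i$.
Then $\gamma_\alpha$ is fixed.
By~\eqref{eq:path}, $\gamma_{\alpha'}=\mu\,(g_i)_v\,\nu$, where $v$ and $\nu$ are fixed and $\mu$ depends only on $\bar g_i(v)$.
So $\gamma_{\alpha'}$ induces a uniform element of $\bar G_m$, and $\Pr[\gamma_\alpha h=\gamma_{\alpha'}h]\le1/|\bar G_m|$.
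For some outcome,
\[
W_k(f)\ge\frac{4^k}{2^k+4^k/|\bar G_m|}\ge\frac12\min(2^k,|\bar G_m|)\ge\frac{\Lambda(n)}4 .
\]
The last assertion follows by balancing $n-m$ against $dm$.
\end{proof}

Unlike the previous theorems, Theorem~\ref{thm:rate} does not bound the label size.

\begin{theorem}\label{thm:spectrum}
A rational number is the exponent of a local alphabet if and only if it lies in $\{0\}\cup[1/2,1]$.
\end{theorem}
\begin{proof}
The condition is necessary by Theorem~\ref{thm:gap}, and Proposition~\ref{prop:tight} gives the exponents $0$ and $1/2$.
For the other values, note that a finite set of tree maps closed under sections defines a plain local alphabet, with a letter $\ind{A}\mapsto\ind{\tau(A)}$ for each map $\tau$.

\textbf{Exponent $1$.}
The standard generators of the first Grigorchuk group, with the identity, form such a set.
The group is infinite and self-replicating, and $|\bar G_m|=2^{5\cdot2^{m-3}+2}$ for $m\ge3$~\cite[Chapter VIII]{Harpe}.
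Taking $m=\lceil\log n\rceil+1$ gives $\Lambda(n)\ge2^n/(4n)$ for large $n$.

\textbf{Exponents in $(1/2,1)$.}
By Theorem~\ref{thm:rate}, it suffices to obtain $d=1+a/b$ for any positive integers $a,b$.
Let $r=ab$, let $\xi_0,\dots,\xi_{r-1}$ be the standard basis of $V=\Z^r$, and put $\xi_{j+r}=2\xi_j$ for $j\ge0$.
The linear map $\Pi:\xi_j\mapsto\xi_{j+1}$ satisfies $\Pi^r=2I$, and $\Pi V$ has index $2$ in $V$.
So $x_0\cdots x_{m-1}\mapsto\sum_jx_j\xi_j$ identifies $\B^m$ with $V/\Pi^mV$.

For $i\in\Z/a\Z$ and $t\ge0$, let $E_{i,t}$ map $\xi_j$ to $\xi_{j+bt}$ if $j\equiv i\pmod a$, and to $0$ otherwise. This is consistent because $a$ divides $r$. We have
\[
\textstyle\sum_iE_{i,0}=I,\qquad E_{i,t+a}=2E_{i,t},\qquad E_{i',t'}E_{i,t}\in\{0,E_{i,t+t'}\},\qquad \Pi^{-1}E_{i,t}\Pi=E_{i-1,t}.
\]
Let $\mathcal E$ be the set of the $a^2$ matrices $E_{i,t}$ with $t<a$. Its integer span $J$ is a ring that preserves each $\Pi^mV$.
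The matrices in $\mathcal E$ have disjoint supports, and their nonzero entries are $1$ or $2$.

For $M\in I+4J$ and $\beta\in V$, the map $v\mapsto Mv+\beta$ permutes each $V/\Pi^mV$, since $M-I$ is nilpotent there. It thus defines a tree map $[M,\beta]$.
Given a bit $x$, write $xM\xi_0+\beta=y\xi_0+\Pi\beta'$ with $y\in\B$ and $\beta'\in V$. Then
\[
[M,\beta](xw)=y\,[\Pi^{-1}M\Pi,\beta'](w).
\]
Take the maps $[I,\xi_j]$ for $j<r$ and $[I+4E,0]$ for $E\in\mathcal E$, and close this set under sections.
The matrices stay in $\{I\}\cup(I+4\mathcal E)$.
Each new vector $\beta'$ is $\Pi^{-1}\beta$ plus a bounded term, and $\Pi^{-r}=I/2$, so the vectors stay bounded.
The closure is therefore finite, and defines a plain local alphabet.
Its group contains all translations, so it is infinite.
It is self-replicating, because for each generator $[M,\beta]$ the map $[\Pi M\Pi^{-1},\Pi\beta]$ belongs to the group, fixes $0$, and has section $[M,\beta]$ there.

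It remains to count. Let $m=rs$ with $s\ge3$, so that $\Pi^mV=2^sV$.
By induction on $j$, we have $(I+4E)^{2^j}\equiv I+2^{j+2}E$ modulo $2^{j+3}J$.
Correcting one power of $2$ at a time, we see that the matrices $I+4E$ generate all of $I+4J$ modulo $2^s$.
By the description of the supports and entries, this gives between $2^{(s-3)a^2}$ and $2^{(s-2)a^2}$ linear parts. There are $2^{rs}$ translations.
Hence $\log|\bar G_{rs}|=s(r+a^2)+O(1)$.
Since $|\bar G_m|$ is nondecreasing in $m$, we get $d=1+a^2/r=1+a/b$.
\end{proof}

\section{Related Work}

Linear bounds between quasi-reduced, reduced and zero-suppressed diagrams appear in Knuth~\cite{Knuth}, and Thibault and Ghorbal~\cite{TG} give linear bounds for their lattice of models.
The finite case of Theorem~\ref{thm:gap} is a direct extension of their count of the edges that cross a level. The infinite case is the new part of that theorem.

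The closest results on the exponential side each fix a group, or a family of groups.
Input negations on edges go back to Burch and Long~\cite{BL}.
Vinkhuijzen et al.~\cite{LIMDD} show that towers labeled with bit flips represent affine subspaces, some of which need exponential ROBDDs in every order.
We borrow from them the tower and the idea of choosing it at random.
Gan et al.~\cite{XBDD} implement bit flips on edges and exhibit an exponential gain on an equality-like function.
Quist et al.~\cite{GLIMDD} study diagrams modulo a group, and determine the succinctness order of a two-parameter family of phase groups, with and without bit flips. They also give normal forms and tractability results, which we do not address.
The separations from ROBDDs in these works come from the ability to negate chosen inputs.
Theorems~\ref{thm:gap} and~\ref{thm:orders} assume nothing about a local alphabet except that its group is infinite, and they give the best exponent possible under that assumption.

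Several tools come from elsewhere.
Transitive $p$-groups are known to contain sharply transitive sets; see for instance~\cite[Lemma 7.1]{LSP}.
Lemma~\ref{lem:ladder} adds a short straight-line program for such a set.
The reachability lemma of Babai and Szemer\'edi~\cite{BS} gives programs of length $O(\log^2|H|)$, which may be exponential in $n$ here.
Error-correcting codes are a standard source of lower bounds for branching programs and for DNNF~\cite{Mengel}, and the count in Theorem~\ref{thm:dnnf} is Plotkin's argument.
The affine maps in Theorem~\ref{thm:spectrum} adapt the finite-state representation of integer affine groups by Brunner and Sidki~\cite{BrS}.

\section*{Conclusion}

Among finite local alphabets, the linear bound found for $\nucx$ holds exactly when the group of arity-preserving operators is finite.
Every other alphabet saves a factor of at least $\Omega(\sqrt{2^n/n})$ nodes on some functions, and adding the single letter $\ii$ to $\nucx$ gives exactly this order.
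We have determined the rational exponents.
We do not know whether the exponent exists for every local alphabet, or whether it can be irrational.
The possible rates when labels are written out in full (Remark~\ref{rem:words}) also remain to be classified.

\end{document}
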